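\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,thmtools,thm-restate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\mods}[1]{[\![#1]\!]}
\newcommand{\pe}{\preccurlyeq}
\newcommand{\wle}{\trianglelefteq}
\newcommand{\wlt}{\vartriangleleft}
\newcommand{\pf}[1]{\par\smallskip\noindent\textbf{Proof of #1:} }

\begin{document}

\title{Elementary Iterated Revision and the Discounting of Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chandler and Booth characterised natural, restrained and lexicographic revision by adding Arrow-style independence conditions to the AGM and Darwiche--Pearl postulates. Their conditions reduce belief states to total preorders, a reduction that they themselves have criticised. The present paper asks what independence requires without it. We impose independence on whole sequences of inputs, but only for pairs of worlds that start out tied and do not become maximally plausible along the way. In a finite language with at least four worlds and unrestricted priors, we show that such pairs either always stay tied, as in natural revision, or are ranked by an exponentially discounted count of the inputs that they satisfy, whenever their counts differ. The discount factor is unique in $[1/2,2]$ and can take any value there, with lexicographic and restrained revision at the two ends. No continuity or Archimedean condition is assumed. A similar representation holds for inputs with finitely many grades, provided that neither the first nor the last input is decisive. For sentential inputs, we then show that exactly eight rules for ranking such pairs remain if tautologies leave states unchanged. Under a second independence principle, and away from the lexicographic end, the rule determines all revisions from a state of ignorance. Finally, a factor can be implemented with finitely many states iff it or its reciprocal is a Pisot number.
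\end{abstract}

\section{Introduction}

Most discussions of iterated belief revision illustrate their postulates with the same three operators: natural, restrained and lexicographic revision. It is not well understood what principled alternatives there are.

Chandler and Booth \cite{CB19,CB23} explained what is special about these three `elementary' operators. Among the operators that satisfy the postulates of Darwiche and Pearl \cite{DP97}, they alone obey analogues of Independence of Irrelevant Alternatives and Neutrality in social choice. But these conditions entail that an agent's plausibility ordering of worlds determines all her later orderings. Booth and Chandler have argued against that thesis \cite{BC17}, and \cite{CB19} closes by calling for work on operators that avoid it. One such family is that of the proper ordinal interval operators \cite{BC18}, which build on \cite{BM11}. Their representation, however, supplies the ordering after one revision and leaves open how the intervals are themselves revised. Spohn's ranking functions \cite{Sp88} can be revised indefinitely, but they start from numbers.

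This paper keeps independence and drops the reduction to orderings. The main finding is that numbers then appear without having been assumed. One ordinal postulate forces an agent who discriminates at all between the relevant worlds to add up the evidence for them, discounting it at a constant rate. Natural revision is the case of no discrimination. The other two elementary operators are the endpoints of a continuum.

We proceed as follows. Section \ref{s:prelim} sets out the framework. Section \ref{ss:iiat} introduces the postulate, which concerns initially tied worlds that do not become maximally plausible. Section \ref{ss:main} states the discounting theorem for such worlds, and Section \ref{ss:graded} extends it to graded inputs. Section \ref{s:supp} considers two supplementary principles. The first cuts the continuum down to eight rules. The second, except at the lexicographic end, extends the description to all pairs of worlds for an agent who starts out ignorant. Section \ref{s:finite} determines which discount factors are available if there are only finitely many belief states. Section \ref{s:concl} lists some open questions.

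All proofs are given in the appendix.

\section{Preliminaries}\label{s:prelim}

We work in a finitely generated propositional language whose set $W$ of worlds has at least four members. The set of models of a sentence $A$ is $\mods{A}$. A revision operator $\ast$ maps a {\em belief state} $\Psi$ and a consistent sentence $A$ to a state $\Psi\ast A$. Nothing is assumed about the internal structure of states.

\subsection{Single-step change}

We assume the AGM postulates \cite{AGM85} in their semantic form \cite{KM91}. Each state $\Psi$ carries a total preorder (TPO) $\pe_\Psi$ on $W$, with strict part $\prec_\Psi$ and symmetric part $\sim_\Psi$. Lower worlds are more plausible. The models of the agent's beliefs are the members of $\min(\pe_\Psi,W)$, which we call {\em minimal in} $\Psi$, and
\[
\min(\pe_{\Psi\ast A},W)=\min(\pe_\Psi,\mods{A}).
\]
As in \cite{CB19}, priors are unrestricted: every TPO is carried by some state. A state is {\em flat} if all worlds are tied in it.

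\subsection{Iterated change}

The Darwiche--Pearl postulates are:
\begin{description}
\item[(C1)] If $x,y\in\mods{A}$, then $x\pe_{\Psi\ast A}y$ iff $x\pe_\Psi y$.
\item[(C2)] If $x,y\in\mods{\neg A}$, then $x\pe_{\Psi\ast A}y$ iff $x\pe_\Psi y$.
\item[(C3)] If $x\in\mods{A}$, $y\in\mods{\neg A}$ and $x\prec_\Psi y$, then $x\prec_{\Psi\ast A}y$.
\item[(C4)] If $x\in\mods{A}$, $y\in\mods{\neg A}$ and $x\pe_\Psi y$, then $x\pe_{\Psi\ast A}y$.
\end{description}
The elementary operators satisfy all four. Each makes $\min(\pe_\Psi,\mods{A})$ the lowest rank, and they differ on the remaining worlds. {\em Natural} revision \cite{Bo96} leaves their order alone. {\em Restrained} revision \cite{BM06} keeps strict comparisons and breaks ties in favour of $A$-worlds. {\em Lexicographic} revision \cite{NPP03} puts the $A$-worlds below the $\neg A$-worlds and keeps the order within each group. All three satisfy the reduction thesis:
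\begin{description}
\item[(Red)] If ${\pe_\Psi}={\pe_{\Psi'}}$, then ${\pe_{\Psi\ast A}}={\pe_{\Psi'\ast A}}$.
\end{description}

A {\em run} $(\Psi,\sigma)$ consists of a state and a sequence of inputs $\sigma=\langle A_1,\dots,A_n\rangle$, $n\geq0$. We put $\Psi_0=\Psi$, $\Psi_i=\Psi_{i-1}\ast A_i$ and $\Psi\ast\sigma=\Psi_n$. A world is {\em promoted} in the run if it is minimal in one of $\Psi_1,\dots,\Psi_n$. The {\em record} $r_\sigma(x)$ of a world $x$ is the word of length $n$ whose $i$th letter is $1$ if $x\in\mods{A_i}$ and $0$ otherwise. Juxtaposition of words denotes concatenation, and exponents denote repetition.

\section{Quasi-elementary revision operators}

\subsection{Independence for ties}\label{ss:iiat}

The independence conditions of \cite{CB19} weaken earlier ones from \cite{Gl98,BM11}. Together with Neutrality, they make the posterior relation between two worlds depend only on their prior relation and on which of them satisfy the input. Promoted worlds are exempt, since AGM dictates their position.

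An opponent of (Red) has a specific complaint about this. The fact that $x\prec_\Psi y$ does not tell us by how much $x$ leads, and the size of the lead may matter to what happens next. But the complaint does not apply to a tie, where there is no lead to measure. This suggests keeping independence for tied worlds only, and following them through an arbitrary run:
\begin{description}
\item[(IIAT)] Let $x,y$ be unpromoted in $(\Psi,\sigma)$ and $x',y'$ unpromoted in $(\Psi',\sigma')$, with $r_\sigma(x)=r_{\sigma'}(x')$ and $r_\sigma(y)=r_{\sigma'}(y')$. If $x\sim_\Psi y$ and $x'\sim_{\Psi'}y'$, then $x\pe_{\Psi\ast\sigma}y$ iff $x'\pe_{\Psi'\ast\sigma'}y'$.
\end{description}

\begin{definition}
A revision operator is {\em quasi-elementary} iff it satisfies AGM, (C1)--(C4) and (IIAT).
\end{definition}

\noindent The elementary operators are quasi-elementary, by induction on the length of the run. In general, a quasi-elementary operator comes with a standard for comparing records.

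\begin{definition}\label{d:ro}
A {\em record order} $\wle$ consists of a TPO on the words of each length, such that $0\wle1$ and, for all words $s,t$ and all words $u,v$ of equal length,
\[
u\wle v\quad\text{iff}\quad sut\wle svt.
\]
We read $u\wle v$ as `$v$ is at least as good as $u$', and write $\wlt$ and $\approx$ for the strict and symmetric parts. The order is {\em null} iff all words of equal length are equivalent.
\end{definition}

\begin{restatable}{prop}{Records}\label{p:records}
Every quasi-elementary operator has a unique record order $\wle$ such that, whenever $x\sim_\Psi y$ and $x,y$ are unpromoted in $(\Psi,\sigma)$,
\[
x\pe_{\Psi\ast\sigma}y\quad\text{iff}\quad r_\sigma(y)\wle r_\sigma(x).
\]
Conversely, every record order belongs to some quasi-elementary operator.
\end{restatable}

\noindent Natural revision has the null order. Restrained revision prefers the record with a $1$ at the first point of difference, and lexicographic revision the record with a $1$ at the last.

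\subsection{The discounting theorem}\label{ss:main}

For $\delta>0$, the {\em discounted count} of a record $u=u_1\cdots u_n$ is
\[
V_\delta(u)=\sum_{i=1}^n\delta^{\,n-i}u_i.
\]
Thus an input received $j$ steps ago has weight $\delta^j$. Recent inputs count for more if $\delta<1$, and older ones if $\delta>1$. Comparing discounted counts plainly gives a record order. Our first main result is that every non-null record order arises in this way, up to the treatment of equal counts.

\begin{restatable}{thm}{Main}\label{t:main}
If $\ast$ is quasi-elementary, then exactly one of the following holds:
\begin{itemize}
\item[(a)] Its record order is null.
\item[(b)] There is $\delta\in[1/2,2]$ such that, whenever $x\sim_\Psi y$ and $x,y$ are unpromoted in $(\Psi,\sigma)$,
\[
V_\delta(r_\sigma(x))>V_\delta(r_\sigma(y))\quad\text{implies}\quad x\prec_{\Psi\ast\sigma}y.
\]
\end{itemize}
In case (b), $\delta$ is unique in $[1/2,2]$. Every value in this interval occurs. The values $1/2$ and $2$ give the record orders of lexicographic and restrained revision respectively.
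\end{restatable}

\noindent We call $\delta$ the {\em discount factor} of $\ast$. Distinct records of the same length can have equal counts only if $\delta$ is a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. So for all but countably many $\delta$, including every rational other than $1$, the factor determines the record order completely.

To illustrate, suppose that two reports favour $x$ over $y$ and one favours $y$ over $x$. The dissenting report may come last, giving records $110$ and $001$, or first, giving $011$ and $100$. No elementary operator sides with the majority in both cases. A quasi-elementary operator does so whenever $1/\varphi<\delta<\varphi$, where $\varphi$ is the golden ratio.

The theorem also shows what (Red) contributes to the original trichotomy. It removes the interior of the interval.

\begin{restatable}{cor}{Reduction}\label{c:red}
If a quasi-elementary operator satisfies (Red), then its record order is that of natural, restrained or lexicographic revision.
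\end{restatable}

\subsection{Graded inputs}\label{ss:graded}

Theorem \ref{t:main} is a case of a result about inputs that sort worlds into more than two classes. Let $G$ be a finite partially ordered set of {\em grades}, with greatest element $1$. A {\em graded input} is a map $E:W\to G$ that takes the value $1$ somewhere. A {\em graded operator} maps states and graded inputs to states. We still assume unrestricted priors, but in place of AGM and (C1)--(C4) we require only:
\begin{description}
\item[(GC)] If $E(x)\geq E(y)$, then $x\pe_\Psi y$ implies $x\pe_{\Psi\ast E}y$, and $x\prec_\Psi y$ implies $x\prec_{\Psi\ast E}y$.
\end{description}
For $G=\{0,1\}$ this is the conjunction of (C1)--(C4). For $G=\{0,1\}^k$ an input is a package of $k$ jointly consistent sentences, and (GC) corresponds to Delgrande and Jin's postulates (PC3) and (PC4) for parallel revision \cite{DJ12,CB25}.

The record of $x$ is now the word $E_1(x)\cdots E_n(x)$ over $G$. Promotion and (IIAT) are unchanged. In Definition \ref{d:ro}, the condition $0\wle1$ becomes: $g\leq g'$ implies $g\wle g'$. Proposition \ref{p:records} holds for graded operators satisfying (GC) and (IIAT), and we prove it in that generality.

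There is a counterpart here of Arrow's dictator. Say that {\em the first input is decisive} iff $G$ can be split into two nonempty sets so that every word beginning in one is strictly better than every word of the same length beginning in the other. Decisiveness of the {\em last} input is defined likewise. For $w:G\to\mathbb R$, put $V_{\delta,w}(u)=\sum_i\delta^{\,n-i}w(u_i)$.

\begin{restatable}{thm}{Graded}\label{t:graded}
Let a graded operator satisfy (GC) and (IIAT). Suppose that its record order is not null and that neither the first nor the last input is decisive. Then there is exactly one pair $(\delta,w)$, with $\delta>0$, $\min w=0$ and $\max w=1$, such that, whenever $x\sim_\Psi y$ and $x,y$ are unpromoted in $(\Psi,\sigma)$,
\[
V_{\delta,w}(r_\sigma(x))>V_{\delta,w}(r_\sigma(y))\quad\text{implies}\quad x\prec_{\Psi\ast\sigma}y.
\]
\end{restatable}

\noindent So the ordinal postulates yield a cardinal scale for the strength of evidence, as well as a rate of discount.

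Two other literatures are relevant. The first descends from Koopmans' work on discounted utility \cite{Ko60,BRW08}, which relies on continuity and a rich space of outcomes. Some such help is normally needed, since independence conditions on finite sets do not guarantee additive representations \cite{KPS59}. For discrete outcomes, Kettering and Kochov \cite{KK21} obtain uniqueness results for continuous and sufficiently patient preferences over infinite streams. Mackenzie \cite{Ma19} obtains additive representations from continuity and a richness condition on atoms. Record orders compare only finite words, need not be continuous, and may favour either end of a word or neither.

The second concerns concatenation-invariant orders in string rewriting. Scott \cite{Sc94} shows that total division orders refine a weighting of letters, and \cite{Mar95,MS97} construct continuous families of such orders. Perlo-Freeman and Pr\"ohle \cite{PP97} obtain position-sensitive weights for total reduction orders on two letters. Theirs is the closest mathematical precedent. It may overlap with the combinatorial content of Theorem \ref{t:main}, and we claim no priority for the two-letter case as a statement about strings. We know of no earlier version of Theorem \ref{t:graded} for arbitrary finite alphabets, or of the applications to revision. Our proofs do not use results from either literature.

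\section{Two supplementary principles}\label{s:supp}

From now on, inputs are sentences and AGM is in force.

\subsection{Revision by a tautology}

By (C1), revising by a tautology leaves the ordering unchanged. It may still change the state, by making earlier inputs one step older. One might wish to forbid this:
\begin{description}
\item[(Taut)] $\Psi\ast\top=\Psi$.
\end{description}
There are five record orders that we shall call {\em counting orders}. All prefer the record with more $1$s. One treats records with equally many $1$s as equivalent. The other four compare such records at either their first or their last point of difference, in favour of either the $1$ or the $0$.

\begin{restatable}{thm}{Eight}\label{t:eight}
The quasi-elementary operators that satisfy (Taut) have exactly eight record orders: those of the three elementary operators and the five counting orders.
\end{restatable}

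\noindent Given (Taut), then, the only thing that giving up (Red) adds for tied, unpromoted worlds is majority rule among the inputs, with a choice of tie-break.

\subsection{Worlds that have been minimal}\label{ss:iiab}

(IIAT) is silent on how long the advantage of a promoted world lasts. The elementary operators satisfy a second instance of independence that addresses this:
\begin{description}
\item[(IIAB)] As (IIAT), but with the hypothesis `$x\sim_\Psi y$ and $x'\sim_{\Psi'}y'$' replaced by `$x$ but not $y$ is minimal in $\Psi$, and $x'$ but not $y'$ is minimal in $\Psi'$'.
\end{description}
This is a more contentious principle, since it disregards the firmness of a belief. Its interest is that it completes the description of the operator. In a run of length $n$ from a flat state, let $t(x)$ be the last $i\in\{0,\dots,n\}$ such that $x$ is minimal in $\Psi_i$. Let $\bar r(x)$ be the part of the record of $x$ that follows step $t(x)$.

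\begin{restatable}{thm}{Complete}\label{t:complete}
Let $\ast$ be quasi-elementary and satisfy (IIAB), and let its record order $\wle$ be null or have discount factor greater than $1/2$. Then for every flat $\Psi$, every $\sigma$ and all $x,y\in W$,
\[
x\pe_{\Psi\ast\sigma}y\quad\text{iff}\quad t(x)>t(y),\ \text{ or }\ t(x)=t(y)\text{ and }\bar r(y)\wle\bar r(x).
\]
Moreover, every record order belongs to a quasi-elementary operator satisfying (IIAB).
\end{restatable}

\noindent Since AGM determines the minimal worlds of $\Psi_i$ from $\pe_{\Psi_{i-1}}$, the record order thus fixes every ordering that an initially ignorant agent can reach. The null order gives natural revision and $\delta=2$ gives restrained revision. The exclusion of $\delta=1/2$ is needed, as lexicographic revision satisfies (IIAB) but not the displayed equivalence.

\section{Can finitely many belief states suffice?}\label{s:finite}

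One response to the failure of (Red) is to identify states with somewhat richer qualitative objects, such as the interval assignments of \cite{BM11,BC18}. For a given finite language there are only finitely many of these. We can say exactly which discount factors are compatible with a finite stock of states. Recall that a {\em Pisot number} is a real algebraic integer greater than $1$ whose other conjugates all have modulus less than $1$. Examples are $2$ and $\varphi$.

\begin{restatable}{thm}{Finite}\label{t:finite}
Let $\delta\in[1/2,2]$. There is a quasi-elementary operator with discount factor $\delta$ and finitely many states iff $\delta$ or $1/\delta$ is a Pisot number.
\end{restatable}

\noindent The link between Pisot numbers and finite automata is familiar from the theory of numeration \cite{BF94}, and the proof rests on a theorem of Feng \cite{Fe16}. Theorem \ref{t:main} is what makes these results applicable to operators specified only by postulates.

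So finite states do allow more than the three elementary record orders. With $\delta=1/\varphi$, for instance, an input can exactly balance its two predecessors. But only countably many factors are available. Since the least Pisot number is about $1.3247$ \cite{Si44}, none lies between $0.76$ and $1.32$. A quasi-elementary agent who gives successive inputs even roughly equal, nonzero weight needs infinitely many states, already in a language with two atoms.

\section{Conclusions and further work}\label{s:concl}

We have separated the independence idea behind the elementary operators from the identification of states with TPOs. For tied, unpromoted worlds, what remains is either indifference to the evidence or exponential discounting, up to the treatment of equal counts. Of the possible factors, (Red) leaves $1/2$ and $2$, (Taut) leaves these and $1$, and finiteness leaves the Pisot numbers and their reciprocals.

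Several questions remain. (1) We have not classified the treatment of equal counts, except under (Taut), nor the operators satisfying (IIAB) with $\delta=1/2$. (2) (IIAT) does not govern strict comparisons that are already present in the initial state. It would be good to know which further postulates give these numerical margins on the same scale. (3) Runs that mix revisions with contractions call for a version of Theorem \ref{t:graded} with several kinds of step. That would be the setting in which to study the iterated Levi Identity of \cite{CB19} without (Red).

\begin{thebibliography}{99}
\bibitem{AGM85} Alchourr\'on, C.E., G\"ardenfors, P., Makinson, D.: On the logic of theory change: Partial meet contraction and revision functions. J. Symb. Log. 50, 510--530 (1985)
\bibitem{BF94} Berend, D., Frougny, C.: Computability by finite automata and Pisot bases. Math. Systems Theory 27, 275--282 (1994)
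\bibitem{BRW08} Bleichrodt, H., Rohde, K.I.M., Wakker, P.P.: Koopmans' constant discounting for intertemporal choice: A simplification and a generalization. J. Math. Psychol. 52, 341--347 (2008)
\bibitem{BC17} Booth, R., Chandler, J.: The irreducibility of iterated to single revision. J. Philos. Log. 46, 405--418 (2017)
\bibitem{BC18} Booth, R., Chandler, J.: On strengthening the logic of iterated belief revision: Proper ordinal interval operators. In: KR 2018. arXiv:1807.09942
\bibitem{BM06} Booth, R., Meyer, T.: Admissible and restrained revision. J. Artif. Intell. Res. 26, 127--151 (2006)
\bibitem{BM11} Booth, R., Meyer, T.: How to revise a total preorder. J. Philos. Log. 40, 193--238 (2011)
\bibitem{Bo96} Boutilier, C.: Iterated revision and minimal change of conditional beliefs. J. Philos. Log. 25, 263--305 (1996)
\bibitem{CB19} Chandler, J., Booth, R.: Elementary iterated revision and the Levi Identity. arXiv:1907.01224 (2019)
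\bibitem{CB23} Chandler, J., Booth, R.: Elementary belief revision operators. J. Philos. Log. 52, 267--311 (2023)
\bibitem{CB25} Chandler, J., Booth, R.: Parallel belief revision via order aggregation. arXiv:2505.13914 (2025)
\bibitem{DP97} Darwiche, A., Pearl, J.: On the logic of iterated belief revision. Artif. Intell. 89, 1--29 (1997)
\bibitem{DJ12} Delgrande, J., Jin, Y.: Parallel belief revision: Revising by sets of formulas. Artif. Intell. 176, 2223--2245 (2012)
\bibitem{Fe16} Feng, D.-J.: On the topology of polynomials with bounded integer coefficients. J. Eur. Math. Soc. 18, 181--193 (2016). arXiv:1109.1407
\bibitem{Ga62} Garsia, A.M.: Arithmetic properties of Bernoulli convolutions. Trans. Amer. Math. Soc. 102, 409--432 (1962)
\bibitem{Gl98} Glaister, S.M.: Symmetry and belief revision. Erkenntnis 49, 21--56 (1998)
\bibitem{KM91} Katsuno, H., Mendelzon, A.O.: Propositional knowledge base revision and minimal change. Artif. Intell. 52, 263--294 (1991)
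\bibitem{KK21} Kettering, J., Kochov, A.: Consumption smoothing and discounting in infinite-horizon, discrete-choice problems. Math. Oper. Res., doi:10.1287/moor.2021.1195
\bibitem{Ko60} Koopmans, T.C.: Stationary ordinal utility and impatience. Econometrica 28, 287--309 (1960)
\bibitem{KPS59} Kraft, C.H., Pratt, J.W., Seidenberg, A.: Intuitive probability on finite sets. Ann. Math. Statist. 30, 408--419 (1959)
\bibitem{Lu56} Luce, R.D.: Semiorders and a theory of utility discrimination. Econometrica 24, 178--191 (1956)
\bibitem{Ma19} Mackenzie, A.: A foundation for probabilistic beliefs with or without atoms. Theor. Econ. 14, 709--778 (2019)
\bibitem{Mar95} Martin, U.: On the diversity of orderings on strings. Fundam. Inform. 24, 25--46 (1995)
\bibitem{MS97} Martin, U., Scott, E.: The order types of termination orderings on monadic terms, strings and multisets. J. Symb. Log. 62, 624--635 (1997)
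\bibitem{NPP03} Nayak, A.C., Pagnucco, M., Peppas, P.: Dynamic belief revision operators. Artif. Intell. 146, 193--228 (2003)
\bibitem{PP97} Perlo-Freeman, S.M.H.W., Pr\"ohle, P.: Scott's conjecture is true, position sensitive weights. In: RTA 1997. LNCS, vol. 1232. Springer (1997)
\bibitem{Sc94} Scott, E.A.: Weights for total division orderings on strings. Theor. Comput. Sci. 135, 345--359 (1994)
\bibitem{Si44} Siegel, C.L.: Algebraic integers whose conjugates lie in the unit circle. Duke Math. J. 11, 597--602 (1944)
\bibitem{Sp88} Spohn, W.: Ordinal conditional functions: A dynamic theory of epistemic states. In: Causation in Decision, Belief Change, and Statistics II, pp. 105--134. Kluwer (1988)
\bibitem{Tu86} Tukia, P.: On quasiconformal groups. J. Analyse Math. 46, 318--346 (1986)
\end{thebibliography}

\section*{Appendix}

We prove Theorem \ref{t:graded} before Theorem \ref{t:main}, which follows from it. One property of record orders is used throughout: if $u\wle v$ and $u'\wle v'$, then $uu'\wle vu'\wle vv'$, and $uu'\wlt vv'$ if either premise is strict.

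\Records*

\pf{Proposition \ref{p:records}}
We argue for graded operators satisfying (GC) and (IIAT). The same argument covers sentences, read as the gradings given by their truth values. Note that, by (GC), an input that gives two worlds the same grade preserves their relation.

Fix distinct worlds $z,x_1,x_2,x_3$, and a state in which $z$ alone is minimal and all other worlds are tied. Given three words of equal length, their {\em test run} starts in this state, always gives $z$ the grade $1$, and gives $x_1,x_2,x_3$ the three words as records. Any other worlds are graded like $x_3$. By (GC), only $z$ is promoted.

Put $v\wle u$ iff $x\pe_{\Psi\ast\sigma}y$ in some run in which $x,y$ are initially tied, are unpromoted, and have records $u,v$. By (IIAT), the choice of run is immaterial. Test runs show that $\wle$ is total and transitive on words of each length, and that no other relation has the required property. By (GC), $g\leq g'$ implies $g\wle g'$, and a common suffix does not alter a comparison. A common prefix leaves the two worlds tied, so the rest of the run is again a run from a tie. Hence a common prefix does not alter a comparison either.

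Conversely, given $\wle$, we build a {\em canonical operator}, adapting the `naturalisation' of \cite{BM06,BC18}. A state is a pair $\Psi=(\leq,r)$, where $\leq$ is a TPO on $W$, whose ranks we call {\em tiers}, and $r$ assigns words of a common length to the worlds. Put $x\pe_\Psi y$ iff $x$ is in a lower tier than $y$, or they are in the same tier and $r(y)\wle r(x)$. To revise by $E$, let $S=\min(\pe_\Psi,E^{-1}(1))$. Move $S$ to a new lowest tier, keep the tier order on the other worlds, and append $E(x)$ to each $r(x)$. The states are those reachable from pairs with empty words, so priors are unrestricted.

The members of $S$ have equivalent words before and after the step. So they are exactly the new minimal worlds, which gives AGM in the sentential case. For (GC), let $E(x)\geq E(y)$ and $x\pe_\Psi y$. If $y\in S$, then $x\in S$, and the two are tied before and after. If only $x$ is in $S$, it ends strictly below $y$. If neither is, their tier relation is unchanged, and appending $E(x)$ and $E(y)$ preserves a weak or strict advantage of $r(x)$. Finally, tied worlds share a tier and have equivalent words. If unpromoted, they go on sharing a tier, and so are compared by their new records. This gives (IIAT), with record order $\wle$. \qed

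\Graded*

\pf{Theorem \ref{t:graded}}
By Proposition \ref{p:records}, this is a claim about the record order. Say that $(\delta,w)$ {\em fits} $\wle$ iff $u\wle v$ implies $V_{\delta,w}(u)\leq V_{\delta,w}(v)$. By totality, this is equivalent to the property in the theorem.

List the grades as $g_0\wle\dots\wle g_q$, with $g_q=1$, and write $0$ for $g_0$. Then $0\wlt1$, since the order is not null, and $0^n\wle u\wle1^n$ for all $u$ of length $|u|=n$. Words of unequal length will be compared by padding the shorter one on the right with $0$s. This gives a total preorder on all words that is invariant under prefixing.

The {\em mirror} of $\wle$ is the record order that compares words of equal length by their reversals. It also satisfies the hypotheses, and $(\delta,w)$ fits it iff $(1/\delta,w)$ fits $\wle$.

For $|u|=|v|$, write $u\ll v$, and call this a {\em safe lead}, iff $u1^k\wlt v0^k$ for all $k\geq0$. For words of appropriate lengths:
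\begin{itemize}
\item[(i)] $u\ll v$ implies $u\wlt v$, and $u'\wle u\ll v\wle v'$ implies $u'\ll v'$.
\item[(ii)] $u\ll v$ iff $su\ll sv$.
\item[(iii)] $u\ll v$ implies $us\ll vt$ whenever $|s|=|t|$.
\item[(iv)] $u\not\ll v$ implies $u1^m\not\ll v0^m$.
\end{itemize}
The first two are immediate. For (iii), $us1^k\wle u1^{|s|+k}\wlt v0^{|s|+k}\wle vt0^k$. For (iv), $v0^k\wle u1^k$ implies $v0^{m+k}\wle u1^{m+k}$.

As the first input is not decisive, $g_i\not\ll g_{i+1}$ for all $i$. List $G^n$ in dictionary order, from $0^n$ to $1^n$. Consecutive words have the form $p\,g_i1^j$ and $p\,g_{i+1}0^j$. So (ii) and (iv) give:
\begin{itemize}
\item[(v)] If $e'$ immediately follows $e$ in dictionary order, then $e\not\ll e'$.
\end{itemize}

Lemmas \ref{l:height}--\ref{l:rigid} establish existence when $\wle$ has a safe lead, and hence also when its mirror has one. Lemma \ref{l:nolead} covers the remaining case, and Lemma \ref{l:unique} gives uniqueness.

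We begin by measuring words in units of safe leads, much as one counts noticeable differences in a semiorder \cite{Lu56}. Let $h(u)$ be the greatest $m$ for which there is a chain $c_0\ll\dots\ll c_m=u$. Let $M_n=h(1^n)+1$. By (i), $h$ is monotone on words of each length, so $M_n$ is the greatest size of a chain in $G^n$. In a longest chain ending at $v$ we have $h(c_i)=i$. So $h$ takes exactly $M_n$ values on $G^n$, and:
\begin{itemize}
\item[(vi)] If $|u|=|v|$ and $m=h(v)-h(u)-1\geq0$, then there are words with $u\wlt c_0\ll\dots\ll c_m=v$. In particular, $u\not\ll v$ implies $h(v)\leq h(u)+1$.
\end{itemize}

\begin{lem}\label{l:height}
If $|u|=|v|$, $u\wle v$ and $\Delta=h(v)-h(u)$, then for every $s$,
\begin{equation}\label{e:height}
\Delta-1\ \leq\ h(sv)-h(su)\ \leq\ 2\Delta+3.
\end{equation}
If there is a safe lead, then there is $\beta>1$ with $M_n\leq\beta^n\leq8M_n$ for all $n$.
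\end{lem}

\noindent The lower bound is trivial if $\Delta=0$. Otherwise it follows by prefixing $s$ to the chain in (vi).

For the upper bound, let $n=|u|$ and $m=h(sv)-h(su)-1$. We may assume $m\geq1$. By (vi), take $su\wlt c_0\ll\dots\ll c_m=sv$. For $i<m$, let $t_i$ be the first word of $G^n$, in dictionary order, with $c_i\wlt st_i$. There is one, because $c_i\wlt sv$. It is not $0^n$, so it has a predecessor $e$, and $se\wle c_i$. If $c_{i+1}\wle st_i$, then $e\ll t_i$ by (i) and (ii), contrary to (v). Hence
\[
c_i\wlt st_i\wlt c_{i+1}.
\]
It follows that $u\wlt t_i\wlt v$ and that $t_i\ll t_{i+2}$ whenever $i+2<m$. So $\Delta\geq\lfloor(m-1)/2\rfloor$, which gives $m+1\leq2\Delta+3$. As a special case,
\begin{equation}\label{e:width}
h(s1^n)-h(s0^n)\leq2M_n+1.
\end{equation}

Next we show that
\[
M_mM_n\leq M_{m+n}\leq8M_mM_n.
\]
For the first inequality, concatenate each member of a chain in $G^m$ with each member of a chain in $G^n$. By (ii) and (iii), the results form a chain. For the second, fix one of the $M_m$ values of $h$ on $G^m$, and let $a$ and $b$ be a worst and a best word with that value. Then $a\not\ll b$, so $h(b0^n)\leq h(a1^n)+1$ by (iv) and (vi). By (\ref{e:width}), $h(b1^n)-h(a0^n)\leq4M_n+3$. Every word of length $m+n$ whose first $m$ letters have the chosen value lies between $a0^n$ and $b1^n$. So $h$ takes at most $4M_n+4\leq8M_n$ values on these words, as required.

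By Fekete's lemma, $\beta=\lim M_n^{1/n}$ exists and equals both $\sup M_n^{1/n}$ and $\inf(8M_n)^{1/n}$. A safe lead gives $M_n\geq2$ for some $n$, so $\beta>1$. This proves Lemma \ref{l:height}.

\begin{lem}\label{l:limit}
Suppose there is a safe lead, and put $\rho=1/\beta$. There is a function $P$ from words onto a dense subset of an interval $K=[0,L]$, $L>0$, such that $P(0^n)=0$ for $n\geq0$, $u\wle v$ implies $P(u)\leq P(v)$, and, whenever $P(u)\leq P(v)$,
\begin{equation}\label{e:lip}
\rho^{|s|}\bigl(P(v)-P(u)\bigr)\ \leq\ P(sv)-P(su)\ \leq\ 2\rho^{|s|}\bigl(P(v)-P(u)\bigr).
\end{equation}
\end{lem}

\noindent Fix a Banach limit $\mathrm{LIM}$, that is, a positive, shift-invariant linear functional on bounded real sequences that extends the ordinary limit. Put
\[
P(u)=\mathrm{LIM}_k\ \rho^{|u|+k}\,h(u0^k).
\]
The sequence lies in $[0,1]$, by Lemma \ref{l:height}. Shift-invariance gives $P(u0)=P(u)$, so padding is harmless. Clearly $P(0^n)=0$ and $P$ is monotone.

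If $u\wle v$, pad the two words to a common length, apply (\ref{e:height}) to $u0^k$ and $v0^k$, and take the limit. The additive constants vanish because $\rho<1$, and we obtain (\ref{e:lip}). If instead $v\wle u$ and $P(u)\leq P(v)$, then $P(u)=P(v)$. Exchanging $u$ and $v$ gives $P(su)=P(sv)$, so (\ref{e:lip}) holds again.

Let $L=\sup P=\lim_nP(1^n)$. If $u\ll v$, then $u1^k\ll v0^k$, and $h(u1^k)\geq M_k-1$ by (ii). So $h(v0^k)\geq M_k\geq\beta^k/8$, whence $L\geq P(v)>0$.

For density, let $e'$ immediately follow $e$ in $G^n$. By (iv)--(vi) and (\ref{e:width}),
\[
h(e'0^k)\leq h(e1^k)+1\leq h(e0^k)+2M_k+2.
\]
So $P(e')\leq P(e)+2\rho^n$. Thus $P$ passes from $0$ to $P(1^n)$ with upward steps of at most $2\rho^n$. Letting $n\to\infty$ proves Lemma \ref{l:limit}.

\begin{lem}\label{l:rigid}
If there is a safe lead, then $(\beta,w)$ fits $\wle$ for some $w$ with $\min w=0$ and $\max w=1$.
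\end{lem}

\noindent We show that the left inequality in (\ref{e:lip}) is an equality. The method, magnifying a place where distortion is nearly extremal, is in the spirit of rigidity arguments for groups of uniformly bounded distortion (cf.\ \cite{Tu86}).

By Lemma \ref{l:limit}, the map $P(u)\mapsto P(su)$ is well defined and extends to a continuous increasing map $\phi_s:K\to K$, with $\phi_{st}=\phi_s\circ\phi_t$. For each $n$, the intervals $\phi_t(K)$ with $|t|=n$ cover $K$, since their union is closed and contains the range of $P$. For a closed interval $J\subseteq K$ of length $|J|>0$, put
\[
R(s,J)=\frac{|\phi_s(J)|}{\rho^{|s|}\,|J|}.
\]
Then $1\leq R(s,J)\leq2$ and $R(st,J)=R(s,\phi_t(J))\,R(t,J)$. Let $R^\ast$ be the supremum of all these numbers.

Fix a word $u$ and an interval $I$, and put $\eta=\rho^{|u|+1}|I|/(4L)$. Given $\varepsilon>0$, choose $s$ and $J$ with $R(s,J)>R^\ast-\varepsilon$. For any subinterval $J'$ of $J$, the number $R(s,J)$ is the length-weighted average of $R(s,\cdot)$ over $J'$ and the remaining pieces of $J$. On those pieces it is at most $R^\ast$. Hence
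\begin{equation}\label{e:avg}
R(s,J')\geq R^\ast-\varepsilon|J|/|J'|.
\end{equation}
Let $n$ be least with $2\rho^nL\leq|J|/2$. Then $n\geq1$, and so $\rho^n>\rho|J|/(4L)$. Choose $t$ of length $n$ such that $\phi_t(K)$ contains the midpoint of $J$. As $|\phi_t(K)|\leq2\rho^nL$, we have $\phi_t(K)\subseteq J$. So $J'=\phi_{tu}(I)$ is a subinterval of $J$, and $|J'|\geq\rho^{n+|u|}|I|\geq\eta|J|$. By (\ref{e:avg}),
\[
R^\ast\geq R(stu,I)=R(s,J')\,R(t,\phi_u(I))\,R(u,I)\geq(R^\ast-\varepsilon/\eta)\,R(u,I).
\]
Since $\eta$ does not depend on $\varepsilon$, it follows that $R(u,I)=1$.

Therefore $\phi_g(\xi)=P(g)+\rho\xi$ for each grade $g$, and
\[
P(u)=\phi_u(0)=\sum_{i=1}^{n}\rho^{\,i-1}P(u_i)\qquad(n=|u|).
\]
We have $0=P(0)\leq P(g)\leq P(1)$, and $P(1)>0$ because $L>0$. With $w(g)=P(g)/P(1)$, the function $V_{\beta,w}$ is a positive multiple of $P$ on words of each length. This proves Lemma \ref{l:rigid}.

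\begin{lem}\label{l:nolead}
If neither $\wle$ nor its mirror has a safe lead, then $(1,w)$ fits $\wle$ for some $w$ with $\min w=0$ and $\max w=1$.
\end{lem}

\noindent Passing to the mirror if necessary, assume $01\wle10$. So moving a $1$ to the left past a $0$ never makes a word worse. Call a word {\em binary} if it contains only $0$s and $1$s.

{\bf (a)} {\em Of two binary words of equal length, one with more $1$s is strictly better.} Suppose that $v\wle u$, where $u$ has $m$ occurrences of $1$ and $v$ has more. Then, for $a=|u|-m-1$,
\[
0^a1^{m+1}\wle v\wle u\wle1^m0^{a+1}.
\]
Here $a,m\geq1$, since $0\wlt1$. Applying this inequality $j$ times, from left to right, gives
\[
0^a1^{(m+1)j}\wle(1^m0)^j0^a\wle1^{mj},
\]
where we omit final $0$s under the padding convention. By induction on $p$, for all $j$,
\[
0^{ap}1^{(m+1)^pj}\wle1^{m^pj}.
\]
Choose $p$ with $2m^p\leq(m+1)^p$. Put $b=ap$ and $\ell=(m+1)^pb\geq2b$. Taking $j=2b$, we obtain
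\begin{equation}\label{e:half}
0^b1^{2\ell}\wle1^\ell0^{\ell+b}.
\end{equation}
We claim that $0^{2b}1^{2\ell k}\wle1^\ell$ for all $k$. This is trivial for $k=0$. If it holds for $k$, then
\begin{align*}
0^{2b}1^{2\ell}1^{2\ell k}&\wle0^b1^\ell0^{\ell-b}\,0^{2b}1^{2\ell k}&&\text{by (\ref{e:half})}\\
&\wle0^b1^\ell0^{\ell-b}1^\ell&&\text{by the claim for $k$}\\
&\wle0^b1^{2\ell}\wle1^\ell&&\text{by moving $1$s left, and (\ref{e:half}).}
\end{align*}
Any word $0^{\ell+1}1^j$ can be turned into some $0^{2b}1^{2\ell k}$ by padding and changing $0$s to $1$s. So $0^{\ell+1}1^j\wle1^\ell\wlt1^{\ell+1}$ for all $j$. This says that $0^{\ell+1}\ll1^{\ell+1}$, a contradiction.

{\bf (b)} {\em Extension to all words.} Let $f(u)$ be the least number of $1$s in a binary word $c$ of length $|u|$ with $u\wle c$. Then $f$ is monotone on words of each length and, by (a), counts the $1$s of a binary word. Each $u$ is also at least as good as some binary word of its length with at least $f(u)-1$ occurrences of $1$. Therefore
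\begin{equation}\label{e:quasi}
f(u)+f(v)-2\leq f(uv)\leq f(u)+f(v).
\end{equation}
By subadditivity, $F(u)=\lim_kf(u^k)/k$ exists. It is monotone on words of each length, with $F(0)=0$ and $F(1)=1$.

We finish with H\"older's classical argument. The words $uv$ and $vu$ are comparable, so exchanging adjacent blocks shows that $(uv)^k$ lies between $u^kv^k$ and $v^ku^k$. By (\ref{e:quasi}), $f((uv)^k)$ is within $2$ of $f(u^k)+f(v^k)$. So $F(uv)=F(u)+F(v)$, and $F=V_{1,w}$ for the restriction $w$ of $F$ to $G$. This proves Lemma \ref{l:nolead}.

\begin{lem}\label{l:unique}
At most one pair $(\delta,w)$ with $\min w=0$ and $\max w=1$ fits $\wle$.
\end{lem}

\noindent Any such pair has $w(0)=0$ and $w(1)=1$. If $\delta>1$, then $0^n\ll1^n$ for large $n$. If $\delta\leq1$, then $V_{\delta,w}(u1^k)>V_{\delta,w}(v0^k)$ for large $k$, so there is no safe lead. The same applies to the mirror. So two fitting pairs $(\delta,w)$ and $(\delta',w')$ have factors that are both above $1$, both equal to $1$, or both below $1$.

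If both equal $1$ and, say, $w(g)<j/n<w'(g)$, then $g^n$ is both strictly worse and strictly better than $1^j0^{n-j}$. So $w=w'$.

By mirroring, it remains to treat $\delta,\delta'>1$. Put $\rho=1/\delta$, $L=1/(1-\rho)$ and $Q(u)=\sum_i\rho^{\,i-1}w(u_i)$, and define $\rho',L',Q'$ likewise. Both $Q$ and $Q'$ are monotone. Since $g_i\not\ll g_{i+1}$, we have $w(g_{i+1})\leq w(g_i)+\rho L$. So the intervals $I_s=[Q(s),Q(s)+\rho^nL]$ with $|s|=n$ cover $[0,L]$, first for $n=1$ and then, by induction, for all $n$. Define a nondecreasing function $\psi:[0,L]\to[0,L']$ by
\[
\psi(\xi)=\sup\bigl(\{0\}\cup\{Q'(u):Q(u)<\xi\}\bigr).
\]
Monotonicity gives $\psi(Q(s))\leq Q'(s)$. The words $s1^k$ show that $\psi(Q(s)+\rho^nL)\geq Q'(s)+(\rho')^nL'$. So the difference quotient of $\psi$ over $I_s$ is at least $(\rho'/\rho)^nL'/L$.

By Lebesgue's theorem, $\psi$ has a finite derivative almost everywhere. At such a point, the derivative is the limit of the quotients over intervals $I_s$ containing it. Hence $\rho'\leq\rho$, and by symmetry $\rho'=\rho$ and $L'=L$. The derivative is then at least $1$ almost everywhere, so $\psi(\xi_2)-\psi(\xi_1)\geq\xi_2-\xi_1$ for $\xi_1\leq\xi_2$. As $\psi$ maps $[0,L]$ into itself, it is the identity. Thus $Q\leq Q'$, and by symmetry $Q=Q'$, so $w=w'$. This proves Lemma \ref{l:unique} and the theorem. \qed

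\Main*

\pf{Theorem \ref{t:main}}
Case (b) implies $0\wlt1$, so the cases are exclusive. Suppose that the order is not null. If the first input is decisive, then, by invariance under prefixing, the first point of difference always decides in favour of the $1$. This is the order given by $V_2$. No $\delta<2$ fits it, since for such $\delta$ we have $V_\delta(10^k)<V_\delta(01^k)$ for some $k$. Symmetrically, if the last input is decisive, the order is given by $V_{1/2}$ and no $\delta>1/2$ fits it.

Otherwise Theorem \ref{t:graded} supplies a unique $\delta>0$, with $w(0)=0$ and $w(1)=1$. We have $1/2<\delta<2$, since $\delta\geq2$ would make the first input decisive and $\delta\leq1/2$ the last. Finally, each $V_\delta$ defines a record order, which belongs to an operator by Proposition \ref{p:records}. \qed

\Reduction*

\pf{Corollary \ref{c:red}}
Suppose $1/2<\delta<2$. There are $j,k\geq1$ with
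\[
V_\delta(10^k)<V_\delta(01^k)\quad\text{and}\quad V_\delta(1^j0^k)>V_\delta(0^j1^k).
\]
Indeed, if $\delta<1$, take $k=1$ and $j$ large. If $\delta\geq1$, take $k$ large and $j>k$. The test runs for $(1,0,0)$ and $(1^j,0^j,0^j)$ end in the same TPO. Continue both with the same $k$ inputs, true at every world except $x_1$. The resulting TPOs disagree on $x_1$ and $x_2$, contrary to (Red). \qed

\Eight*

\pf{Theorem \ref{t:eight}}
Inserting $\top$ into a test run does not change its final state. So comparisons are invariant under inserting a $1$ at the same position in both words. This property passes to the mirror.

Suppose $1<\delta<2$. For some $k$ we have $10^k\wlt01^k$, and hence $11^j0^k\wlt01^j1^k$ for all $j$. But for large $j$ the left word has the greater discounted count. This excludes $1<\delta<2$, and mirroring excludes $1/2<\delta<1$. By Theorem \ref{t:main}, it remains to consider $\delta=1$, and to compare words with the same number $k$ of $0$s.

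If $01\approx10$, all such words of a given length are equivalent. Otherwise, by mirroring, assume $01\wlt10$. Represent a word by the increasing tuple of the positions of its $0$s. By invariance, the comparison of two tuples depends only on the relative order of their entries. So it extends to a TPO on increasing $k$-tuples of rationals. Common initial or final entries can be deleted without affecting a comparison. Increasing one entry is a strict improvement. Hence so is increasing several, as we see by moving them one at a time from the right.

All nested pairs $(s_1,s_2)$ and $(t_1,t_2)$, with $s_1<t_1<t_2<s_2$, compare in the same way. They are not equivalent, since otherwise increasing $s_2$ would not be a strict improvement. Now let $k\geq2$, $S=(s_1,\dots,s_k)$ and $T=(t_1,\dots,t_k)$.
\begin{itemize}
\item[{\bf (a)}] {\em The inner pair is better.} Let $s_1<t_1$. Choose rationals with
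\[
s_1=a_1<b_1<a_2<\dots<b_{k-1}<a_k<\min(s_2,t_1).
\]
Starting from $S$, replace $(a_j,s_{j+1})$ by $(b_j,a_{j+1})$ for $j=1,\dots,k-1$ in turn. Each step is an improvement, and the final tuple has all its entries below $t_1$. So $S\wlt T$. Thus the first point of difference between the words decides, in favour of the $1$.
\item[{\bf (b)}] {\em The outer pair is better.} Let $s_k<t_k$. Apply the same procedure to $T$, working from the right. Each step now makes the tuple worse, and we can end with all entries above $s_k$. So $S\wlt T$. Thus the last point of difference decides, in favour of the $0$.
\end{itemize}
The mirrors of these two are the remaining counting orders.

The five counting orders are distinguished by the pairs $(01,10)$ and $(0110,1001)$, so we have eight distinct record orders. Each is invariant under inserting a common letter. For each, modify the canonical operator so that tautologies leave the state unchanged. This preserves AGM and (C1)--(C4). By the invariance, it also preserves (IIAT) and the record order. \qed

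\Complete*

\pf{Theorem \ref{t:complete}}
We first show:

\begin{lem}\label{l:lead}
Under the hypotheses of the theorem, if $x$ but not $y$ is minimal in a state $\Phi$, and neither is promoted in $(\Phi,\tau)$, then $x\prec_{\Phi\ast\tau}y$.
\end{lem}

\noindent Take a counterexample, and let $u$ be the record of $x$, of length $n\geq1$. It begins with $0$, since otherwise $x$ would be promoted. Let $H$ be the set of records of $y$ in those counterexamples in which $x$ has record $u$. Then $H\neq\varnothing$, and $u\notin H$ by (C1) and (C2).

Let $v\notin H$ and $v'\in H$ have length $n$. Take distinct worlds $x,z,y,y'$, and a state in which exactly $x$ and $z$ are minimal and the other worlds are tied. Revise $k$ times by a sentence with models $x,z,y$. The minimal worlds remain $x$ and $z$. Continue with $n$ inputs that are true at $z$ and give $x,y,y'$ the records $u,v,v'$. Only $z$ is promoted in this second phase. By (IIAB), the final ordering has $y'\pe x\prec y$. But $y$ and $y'$ were initially tied and are never promoted. So
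\[
1^kv\wlt0^kv'\quad\text{for all }k.
\]
Hence the order is not null, and $V_\delta(v')-V_\delta(v)\geq\delta^n(1+\dots+\delta^{k-1})$ for all $k$. It follows that $\delta<1$ and
\begin{equation}\label{e:gap}
V_\delta(v')-V_\delta(v)\geq\delta^n/(1-\delta)\quad\text{for all }v\notin H,\ v'\in H.
\end{equation}
In particular, $0^n\notin H$ and $1^n\in H$. Count from $0^n$ to $1^n$ in binary, with the last letter most significant. At some point we pass from a word $v=1^j0p\notin H$ to $v'=0^j1p\in H$. Since $\delta\geq1/2$,
\[
V_\delta(v')-V_\delta(v)=\delta^{|p|}\Bigl(1-\sum_{i=1}^j\delta^i\Bigr)\leq\delta^{|p|}2^{-j}\leq\delta^{n-1}.
\]
With (\ref{e:gap}), this gives $\delta\leq1/2$, contrary to hypothesis. This proves Lemma \ref{l:lead}.

Now take a run from a flat state and worlds $x,y$. Let $i=\max(t(x),t(y))$. Neither world is promoted after step $i$. If just one of them is minimal in $\Psi_i$, it ends strictly below the other, by Lemma \ref{l:lead}. If both are, they are tied in $\Psi_i$, and Proposition \ref{p:records} applies to the rest of the run. This gives the equivalence.

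For the last claim, the minimal worlds of any state of a canonical operator form its lowest tier, and the tier order of unpromoted worlds never changes. So the conclusion of Lemma \ref{l:lead} holds for every canonical operator, and it implies (IIAB). \qed

\Finite*

\pf{Theorem \ref{t:finite}}
Let $Y(\delta)$ be the set of values at $\delta$ of polynomials with coefficients in $\{-1,0,1\}$. We use two published facts:
\begin{itemize}
\item[(F1)] If $1<\delta<2$ and $\delta$ is not Pisot, then $Y(\delta)$ is dense in $\mathbb R$ \cite[Theorem 1.2]{Fe16}.
\item[(F2)] If $\delta$ is Pisot, then $Y(\delta)$ has finitely many points in each bounded interval (\cite{Ga62}; a proof is also given in \cite[Section 1]{Fe16}).
\end{itemize}
Call a record order {\em regular} if a deterministic finite automaton, reading words $u,v$ of equal length in parallel, decides whether $u\wle v$. Regular languages are closed under reversal, so an order is regular iff its mirror is. Define the {\em margin} $\mu(u,v)=V_\delta(v)-V_\delta(u)$. The set of margins is $Y(\delta)$ and, for $|s|=|t|=k$,
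\begin{equation}\label{e:margin}
\mu(us,vt)=\delta^k\Bigl(\mu(u,v)+\sum_{i=1}^k(t_i-s_i)\,\delta^{-i}\Bigr).
\end{equation}

{\bf (a)} {\em Left to right.} In the test run for $(u,v,v)$, each input can be chosen as a function of the current pair of letters. So the finitely many states form an automaton, and the record order is regular. By mirroring, we need only show that a regular order with factor $\delta\in[1,2)$ has a Pisot factor.

If some common continuation gives two pairs of words margins of strictly opposite signs, then these pairs lead the automaton to different states. For $\delta=1$, this applies to any two of the pairs $(0^{2j},1^{2j})$, which is impossible. For $1<\delta<2$, every number in $[0,1]$ has an expansion $\sum_{i\geq1}a_i\delta^{-i}$ with $a_i\in\{0,1\}$. So the sums in (\ref{e:margin}) are dense in $[-1,1]$, and pairs with distinct margins in $[-1,1]$ lead to different states. Hence $Y(\delta)\cap[-1,1]$ is finite, and $\delta$ is Pisot by (F1).

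{\bf (b)} {\em Right to left.} Let $\delta$ be Pisot, and consider the order given by $V_\delta$. Each new pair of letters changes the margin from $\mu$ to $\delta\mu+e$, with $e\in\{-1,0,1\}$. Once $|\mu|>1/(\delta-1)$, this inequality and the sign of $\mu$ both persist. By (F2), only finitely many other margins occur. So the order is regular, and so is its mirror, which has factor $1/\delta$.

For either order, take the canonical operator. In each state, replace $r$ by the table that lists, for all $x,y\in W$, the automaton state reached on $(r(x),r(y))$. The tiers and the table determine $\pe_\Psi$. Together with the input, they also determine the next tiers and table. The result is an operator with finitely many states that produces the same TPOs along every run. It is therefore quasi-elementary, with the required factor. \qed

\end{document}
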